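\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inh}{\mathrm{inh}}
\allowdisplaybreaks

\begin{document}

\title{Tight Rate Bounds for Group Testing with\\ Fixed Positive Thresholds via a Threshold Variant\\ of Inclusively Disjunct Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inclusively disjunct matrices allow group testing with adversarial inhibitors to be decoded by counting.
Their known rate bounds are separated by a logarithmic factor.
A similar gap has persisted in threshold group testing, where a pool is negative if it contains at most $\ell$ defectives and positive if it contains at least $u$.
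We close the latter gap for all fixed thresholds $u>\ell\geq1$.
For large $d$ and $n\geq d^{Cd}$, where $C$ is a constant, the optimal number of nonadaptive tests for $n$ items, at most $d$ defectives, and $e$ errors is $\Theta(d^{u-\ell}(d\log n+e))$.
In particular, exact identification with a single threshold $u\geq2$ has asymptotic rate $\Theta(1/d^2)$.
If there may be as many inhibitors as defectives, then the same order is optimal already for $n\geq d^3$.
The bound is attained with polynomial-time decoding by a threshold variant of inclusively disjunct matrices.
The converse rests on a new theorem on disjoint sets of columns with equal unions.
The case $\ell=0$, which includes conventional disjunct matrices and their original inclusive variant, remains open.
\end{abstract}

\section{Introduction}
In group testing, a few \emph{defectives} among $n$ items are located by testing pools of items~\cite{DH06}.
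We consider \emph{nonadaptive} designs, which are chosen before any outcome is seen, and require them to succeed for every admissible set of defectives.
The efficiency of a design with $t$ pools is measured by its \emph{rate} $\frac{\log_2n}{t}$.

For classical group testing with at most $d$ defectives, random designs achieve rates of order $1/d^2$, while the best upper bound is of order $(\log d)/d^2$.
This logarithmic gap dates from the early 1980s~\cite{DR82}, and richer models have inherited it.

One such model allows \emph{inhibitors}, which are items that can turn a positive pool negative~\cite{FKKM97}.
In the \emph{general inhibitor model}~\cite{HC07}, they may do so adversarially.
Chang, Chen, and Fu~\cite{CCF10} showed that they can be overcome by simple counting if the design is both disjunct and \emph{inclusive}.
Mizunuma and Fujiwara~\cite{MF26} recently proved that such \emph{inclusively disjunct matrices} have positive asymptotic rates for every fixed size of the defective complexes.
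Their lower and upper bounds again differ by a logarithmic factor.

Another is Damaschke's \emph{threshold group testing}~\cite{Dam06}, in which a pool is negative if it contains at most $\ell$ defectives, positive if it contains at least $u$, and arbitrary in between.
For fixed thresholds, Cheraghchi~\cite{Che13} determined the optimal number of tests up to a factor of order $(\log d)^2$.
His lower bound comes from disjunct matrices and shares their logarithmic loss.
It is thus natural to ask whether random designs are optimal in either model.

In this work, we answer this question affirmatively for threshold group testing with any fixed $u>\ell\geq1$.
For large $d$ and $n\geq d^{Cd}$, we prove that $\Theta(d^{u-\ell}(d\log n+e))$ tests are necessary and sufficient in the presence of $e$ errors.
This determines the asymptotic rate up to a constant factor.
The construction extends inclusiveness to thresholds.
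It has a polynomial-time decoder and tolerates as many adversarial inhibitors as there are defectives, in which case it is optimal for all $n\geq d^3$.
In the same asymptotic regime, we also find the optimal order of the number of tests for identifying both defective complexes and inhibitors when a fixed number $k\geq2$ of inhibitors is needed to spoil a pool.

The main work lies in the converse.
Bounds for disjunct matrices let each defective control a few prescribed rows, which costs $\log d$ bits per row.
We instead find disjoint \emph{groups} of columns that cover exactly the same relevant rows, at a constant cost per row.
Each relevant row then meets the union of these groups either not at all or many times, and both alternatives are uninformative when $\ell\geq1$.
This argument does not apply to $\ell=0$, and we do not close the gap in~\cite{MF26} for the original matrices.

The next section gives definitions and reviews earlier results.
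Section~\ref{sec:construction} presents the construction and its decoder.
Section~\ref{sec:upper} proves the matching rate bound, and Section~\ref{sec:tests} derives the optimal numbers of tests.
Section~\ref{sec:remarks} discusses what is left open.

\section{Thresholds and inclusively disjunct matrices}
\label{sec:def}
Logarithms are to base $2$, and $[n]\coloneqq\{1,\dots,n\}$.
We identify a row of a $t\times n$ binary matrix $T$ with the set of columns in which it has a $1$.
A set of columns \emph{covers} a row if it meets that row.

Let $\ell\geq0$, and let $A,A',B\subseteq[n]$ be pairwise disjoint.
Define $Z_T^\ell(A,A',B)$ as the number of rows that contain $B$, no element of $A$, and at least $\ell$ elements of $A'$.
Define $Y_T^\ell(A',B)$ as the number of rows that contain $B$ and more than $\ell$ elements of $A'$.
For $x\geq1$, we call $T$ \emph{$(d,h,r;x]$-inclusively disjunct of level $\ell$} if there are integers $z$ and $y$ with $z-y\geq x$ such that
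\begin{equation*}
 Z_T^\ell(A,A',B)\geq z\quad\text{and}\quad Y_T^\ell(A',B)\leq y
\end{equation*}
whenever $|A|=d$, $|A'|=h$, and $|B|=r$.
Let $N_\ell(t,d,h,r;x]$ be the largest number of columns of such a matrix with $t$ rows, and put
\begin{equation*}
 R_\ell(t,d,h,r;x]\coloneqq\frac{\log N_\ell(t,d,h,r;x]}{t}.
\end{equation*}

Level $0$ is exactly the notion studied in~\cite{CCF10,MF26}.
With $D=\max\{d,h\}\geq2$, the construction in~\cite{MF26} and the bound for disjunct matrices in~\cite{SW04} give
\begin{equation}
 \label{eq:known0}
 \frac{c_1+o(1)}{D^{r+1}}\leq R_0(t,d,h,r;x]\leq\frac{(c_2+o(1))\log D}{D^{r+1}}
\end{equation}
as $t\to\infty$ for $x\leq c_0t/D^r$, where the positive constants depend only on $r$.

We next describe the testing problem.
Fix $u>\ell\geq1$ and put $r\coloneqq u-\ell$.
An \emph{instance} consists of a set $P$ of defectives with $u\leq|P|\leq d$ and a disjoint set $I$ of inhibitors with $|I|\leq|P|$.
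A pool is negative if it contains at most $\ell$ defectives.
It is positive if it contains at least $u$ defectives and no inhibitor.
An adversary chooses all other outcomes and then flips up to $e$ outcomes.
The decoder must return a set $Q$ with
\begin{equation}
 \label{eq:goal}
 |Q\setminus P|\leq r-1\quad\text{and}\quad|P\setminus Q|\leq r-1.
\end{equation}
This is the standard requirement, since better accuracy is impossible in general~\cite{Dam06}.
For $r=1$ it means $Q=P$.
Write $\tau_{\inh}(n,d,e)$ for the least number of nonadaptive tests that suffice, and $\tau(n,d,e)$ for the same quantity when $I=\emptyset$ is promised.
Clearly, $\tau\leq\tau_{\inh}$.

Chen and Fu~\cite{CF09} used disjunct matrices to solve the problem without inhibitors or errors with $O(d^{u+1}\log n)$ tests.
Cheraghchi~\cite{Che13} found the correct power of $d$, obtaining
\begin{equation}
 \label{eq:knownT}
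 \Omega\!\left(\frac{d^{r+1}\log n}{\log d}\right)\leq\tau(n,d,0)\leq O\!\left(d^{r+1}\log d\log n\right)
\end{equation}
for $n$ large in terms of $d$.
When $r=1$ and the number of defectives is known, $O(d^2\log n)$ tests suffice~\cite{DJKRS20}.
We are not aware of any earlier improvement in the order of the lower bound in \eqref{eq:knownT}.
Recent sharp results such as~\cite{HMR26} allow a small failure probability, which is a different problem.

\section{Construction and decoding}
\label{sec:construction}
In this section, we prove the following upper bound on the number of tests.

\begin{thm}
 \label{thm:scheme}
 Fix $u>\ell\geq1$ and let $r=u-\ell$.
 For all $n\geq d\geq u$ and $e\geq0$, there is a design with $t=\Theta(d^r(d\log n+e))$ tests from whose outcomes a set satisfying \eqref{eq:goal} can be computed in time $O(t^2n^r)$ for every instance, including those with inhibitors.
\end{thm}

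The design consists of random matrices, as in~\cite{MF26}.
Since the number of defectives is unknown, each matrix must work for a range of set sizes.

\begin{lem}
 \label{lem:random}
 For fixed integers $r,\lambda\geq1$ and $\ell\geq0$, there is a constant $C$ with the following property.
 Let $s\geq\max\{\ell,1\}$, $n\geq2$, $x\geq1$, and $t\geq Cs^r(s\log n+x)$.
 Then there are a $t\times n$ matrix $T$ and integers $z,y$ with $z-y\geq x$ such that, for all pairwise disjoint $A,A',B$ with $|A|,|A'|\leq\lambda s$ and $|B|=r$,
 \begin{enumerate}
  \item $Y_T^\ell(A',B)\leq y$, and
  \item $Z_T^\ell(A,A',B)\geq z$ if $|A'|\geq s$.
 \end{enumerate}
\end{lem}

\begin{IEEEproof}
With the convention $0^0=1$, set
\begin{equation*}
 \alpha\coloneqq\frac{1}{16\lambda^{\ell+1}\ell^\ell},\qquad
 p\coloneqq\frac{\alpha}{s},\qquad
 \mu\coloneqq\frac{tp^r\alpha^\ell}{2\ell^\ell}.
\end{equation*}
Let the entries of $T$ be independent and equal to $1$ with probability $p$.
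If $|A'|\geq s$, then
\begin{equation*}
 \E[Z_T^\ell(A,A',B)]\geq tp^r\binom{s}{\ell}p^\ell(1-p)^{2\lambda s}\geq\mu.
\end{equation*}
By the union bound over the $(\ell+1)$-subsets of $A'$,
\begin{equation*}
 \E[Y_T^\ell(A',B)]\leq tp^r(\lambda\alpha)^{\ell+1}=\mu/8.
\end{equation*}
Both variables are binomial.
By the Chernoff bounds~\cite{MU17}, the first is below $\mu/2$ with probability at most $\exp(-\mu/8)$, and the second exceeds $\mu/4$ with probability at most $\exp(-\mu/24)$.
There are at most $(n+1)^{2\lambda s+r}$ triples $(A,A',B)$.
For large $C$, the total failure probability is less than $1/2$ and $\mu\geq4x$.
Take $z=\lceil\mu/2\rceil$ and $y=\lfloor\mu/4\rfloor$.
\end{IEEEproof}

The decoder is shown in Fig.~\ref{alg:decoder}.
It combines the counting rule of~\cite{CCF10} with an exchange procedure of the kind used in~\cite{CF09}.
A set is called a \emph{clique} if all its $r$-subsets are flagged.

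\begin{figure}[!t]
 \noindent\rule{\columnwidth}{0.4pt}
 \begin{algorithmic}[1]
  \REQUIRE the matrices $T_s$ and their test outcomes
  \ENSURE a set $Q$ satisfying \eqref{eq:goal}
  \FOR{each scale $s$, from largest to smallest}
   \STATE Flag each $r$-set that lies in more than $y_s+e$ positive rows of $T_s$
   \STATE $Q\gets\emptyset$
   \WHILE{$|Q|<d$ and, for some $j\leq r-1$, deleting $j$ items from $Q$ and adding $j+1$ gives a clique}
    \STATE Replace $Q$ by that clique
   \ENDWHILE
   \STATE If $|Q|\geq s+r$, then return $Q$
  \ENDFOR
 \end{algorithmic}
 \noindent\rule{\columnwidth}{0.4pt}
 \caption{A polynomial-time decoder for threshold tests with inhibitors.}
 \label{alg:decoder}
\end{figure}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:scheme}]
The \emph{scales} are the numbers $s=\ell2^j\leq d-r$ with $j\geq0$.
For each scale, take $T_s,z_s,y_s$ from Lemma~\ref{lem:random} with $\lambda=r+2$, $x=2e+1$, and the least number of rows that the lemma allows.
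Together these matrices have $\Theta(d^r(d\log n+e))$ rows.

Given an instance, let $s^*$ be the scale with $s^*\leq|P|-r<2s^*$.
Then $|I|\leq|P|\leq\lambda s^*$.
At any scale $s\geq s^*$, an $r$-set $B$ disjoint from $P$ lies in at most $Y_{T_s}^\ell(P,B)+e\leq y_s+e$ positive rows and is not flagged.
Hence, every clique $Q$ at such a scale satisfies
\begin{equation}
 \label{eq:sound}
 |Q\setminus P|\leq r-1.
\end{equation}

At the scale $s=s^*$, an $r$-set $B\subseteq P$ lies in at least
\begin{equation*}
 Z_{T_s}^\ell(I,P\setminus B,B)-e\geq z_s-e>y_s+e
\end{equation*}
positive rows, so $P$ is a clique.
If the current clique has $|Q|<|P|$, then we may delete its $j\leq r-1$ nondefectives and add $j+1$ defectives.
Thus, the loop ends with $|Q|\geq|P|\geq s^*+r$, and the decoder returns at the scale $s^*$ or earlier.
If it returns earlier, then $|Q|\geq2s^*+r>|P|$.
In both cases, $|Q|\geq|P|$ and \eqref{eq:sound} imply \eqref{eq:goal}.

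Flagging takes time $O(tn^r)$ in total.
At each of the $O(\log d)$ scales there are at most $d$ exchanges.
Each is found among $O(d^{r-1}n^r)$ candidates, and a candidate is checked in time $O(d^r)$.
The total time is $O(t^2n^r)$.
\end{IEEEproof}

\section{Matching upper bound on the rate}
\label{sec:upper}
We now show that, for $d\leq h$, the logarithmic factor in \eqref{eq:known0} is absent at every positive level.

\begin{thm}
 \label{thm:rate}
 For fixed $r,\ell\geq1$, there are positive constants $c_0,c_1,c_2,h_0$ such that the following holds.
 For fixed $h\geq h_0$ and $0\leq d\leq h$, and for $1\leq x\leq c_0t/h^r$,
 \begin{equation*}
  \frac{c_1+o(1)}{h^{r+1}}\leq R_\ell(t,d,h,r;x]\leq\frac{c_2+o(1)}{h^{r+1}}
 \end{equation*}
 as $t\to\infty$.
\end{thm}

Our main tool is the next theorem.

\begin{thm}
 \label{thm:equal}
 There is an absolute constant $C_0$ with the following property.
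 Let $s\geq2$, and let $T$ be a binary matrix with $n\geq s^{C_0s}$ columns.
 Suppose that $s$ columns drawn independently and uniformly leave at most $\frac{1}{32}s\log n$ rows uncovered on average.
 Then there are at least $n^{1/16}$ pairwise disjoint nonempty sets of at most $6s$ columns that all cover exactly the same rows.
\end{thm}

Disjoint families with equal unions go back to Lindstr\"om~\cite{Lin72}, and related counting arguments give lower bounds for selective families~\cite{CMS03}.
Those results depend on the total number of rows.
Theorem~\ref{thm:equal} charges only for the rows that random columns miss, which is essential below.
The idea of saving a logarithm by passing to groups of elements also appears in the work of Alon, Itoh, and Nagatani~\cite{AIN07} on min-wise independence.

The difficulty is disjointness.
Counting gives many sets with the same union, but they may share a column that the union reveals, and deleting that column uncovers new rows.
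We instead add columns to a random set until it hides the other available columns, and then find two such sets that hide each other.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:equal}]
Put $m\coloneqq\frac18s\log n$ and $M\coloneqq s(6s^3+2)$.
Draw columns $a_1,\dots,a_M$ independently and uniformly.
For $S\subseteq[M]$, write $a_S=(a_j)_{j\in S}$, and let $W(S)$ be the set of rows that these columns leave uncovered.
Split $[M]$ into $6s^3+2$ blocks of size $s$, and call a block $S$ \emph{good} if $|W(S)|\leq m$.

For disjoint $S,H\subseteq[M]$, let $v(S,H)$ be the sum over the integers of the column vectors $a_j$, $j\in H$, restricted to the rows in $W(S)$.
We use three random variables, each of which is a conditional probability evaluated at the observed values:
\begin{itemize}
 \item $\rho(S,H)$ is the probability of $v(S,H)$ given $a_S$;
 \item for $j\notin S\cup H$, $\pi(S,H,j)$ is the probability of $a_j$ given $a_S$ and $v(S,H\cup\{j\})$;
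 \item for $j\in F\subseteq[M]$, $\sigma(F,j)$ is the probability of $a_j$ given $W(F)$.
\end{itemize}
We have $\rho(S,\emptyset)=1$, and Bayes' rule gives
\begin{equation}
 \label{eq:bayes}
 \pi(S,H,j)=\frac{\rho(S,H)}{n\,\rho(S,H\cup\{j\})}.
\end{equation}

\emph{Step 1: A typical sample.}
We claim that, with probability at least $1/4$, all of the following hold.
\begin{enumerate}
 \item[(a)] At least half of the blocks are good.
 \item[(b)] If $S$ and $H$ are disjoint, $|S|\leq2s$, $|H|=s$, $|W(S)|\leq m$, and $\|v(S,H)\|_1\leq m$, then $\rho(S,H)\geq n^{-s/2}$.
 \item[(c)] If $|F|\leq6s$ and $S,H,\{j\}$ are pairwise disjoint subsets of $F$, then $\sigma(F,j)\leq n^{1/4}\pi(S,H,j)$.
\end{enumerate}

By the hypothesis and Markov's inequality, each block is good with probability at least $3/4$.
A second application of Markov's inequality shows that (a) holds with probability at least $1/2$.

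For (b), fix $S$ and $H$ and condition on $a_S$.
If $|W(S)|\leq m$, then at most $4^m=n^{s/4}$ nonnegative integer vectors on $W(S)$ have sum at most $m$.
The probability of observing one of them that has probability less than $n^{-s/2}$ is at most $n^{-s/4}$.

For (c), fix $F,S,H,j$.
Let $O$ consist of $a_S$, $v(S,H\cup\{j\})$, and the columns indexed by $F\setminus(S\cup H\cup\{j\})$.
These last columns are independent of those indexed by $S\cup H\cup\{j\}$, so $\pi(S,H,j)$ is also the probability of $a_j$ given $O$.
Since $O$ determines $W(F)$,
\begin{equation*}
 \E\left[\frac{\sigma(F,j)}{\pi(S,H,j)}\,\middle|\,O\right]
 \leq\sum_{a\in[n]}\Pr[a_j=a\mid W(F)]=1.
\end{equation*}
Hence, the inequality in (c) fails with probability at most $n^{-1/4}$.

There are $s^{O(s)}$ conditions in (b) and (c).
We take $C_0$ so large that both their number and the number of sets $F\subseteq[M]$ with $|F|\leq6s$ are at most $n^{1/8}/4$.
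The claim follows from the union bound.

\emph{Step 2: Growing a set that hides other columns.}
Fix a sample satisfying (a)--(c).
Say that a pair $(S,H)$ \emph{hides} an index $j\notin S\cup H$ if $\pi(S,H,j)\leq n^{-1/2}$.
A \emph{move} takes an index $j\notin S\cup H$ that is not hidden and replaces $(S,H)$ by
\begin{itemize}
 \item $(S\cup\{j\},\emptyset)$ if $a_j$ covers more than $m/s$ rows of $W(S)$, and by
 \item $(S,H\cup\{j\})$ otherwise.
\end{itemize}
A \emph{state} is a pair obtained by a sequence of moves from $(S_0,\emptyset)$, where $S_0$ is a good block.
Its \emph{support} is $S\cup H$.

A move of the first kind decreases $|W(S)|$ by more than $m/s$.
Since $|W(S_0)|\leq m$, there are at most $s-1$ such moves.
A move of the second kind increases $\|v(S,H)\|_1$ by at most $m/s$ and, by \eqref{eq:bayes}, multiplies $\rho(S,H)$ by less than $n^{-1/2}$.
If $|H|$ reached $s$, we would have $\|v(S,H)\|_1\leq m$ and $\rho(S,H)<n^{-s/2}$, contrary to (b).
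Therefore, every support has fewer than $3s$ elements, and every sequence of moves from a good block has length at most
\begin{equation}
 \label{eq:length}
 (s-1)+s(s-1)<s^2.
\end{equation}

Call a state \emph{complete in} $V\subseteq[M]$ if its support lies in $V$ and it hides every other index in $V$.
By \eqref{eq:length}, any state with support in $V$ can be made complete in $V$ by moves that use indices from $V$.

\emph{Step 3: Two sets that hide each other.}
Set $V_0=[M]$.
For $i=0,\dots,s^2-1$, choose a state that is complete in $V_i$, let $F_i$ be its support, and set $V_{i+1}=V_i\setminus F_i$.
Fewer than $3s^3$ indices are removed in total, while there are at least $3s^3+1$ good blocks.
Hence, every $V_i$, including $V_{s^2}$, contains a good block, and all these choices are possible.

Now start from a good block in $V_{s^2}$ and make it complete in $V_{s^2}$.
Continue by making it complete in $V_{s^2-1}$, then in $V_{s^2-2}$, and so on down to $V_0$.
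This is a single sequence of moves.
By \eqref{eq:length}, one of the last $s^2$ stages uses no move.
Thus, for some $i$, there is a state that is complete in $V_i$ and has support $F'\subseteq V_{i+1}$.

The supports $F_i$ and $F'$ are disjoint subsets of $V_i$, so each of the two states hides every index in the support of the other.
Put $F=F_i\cup F'$.
Then $1\leq|F|\leq6s$, and (c) gives
\begin{equation}
 \label{eq:hidden}
 \sigma(F,j)\leq n^{-1/4}\quad\text{for all }j\in F.
\end{equation}

\emph{Step 4: Disjoint sets with equal unions.}
With probability at least $1/4$, some such set $F$ satisfies \eqref{eq:hidden}.
There are at most $n^{1/8}/4$ candidates.
Hence, for some fixed nonempty $F$ with $|F|\leq6s$, the event $\mathcal{E}$ that \eqref{eq:hidden} holds has probability at least $n^{-1/8}$.
Choose a value $W^*$ of $W(F)$ such that
\begin{equation*}
 \Pr[\mathcal{E}\mid W(F)=W^*]\geq n^{-1/8}.
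\end{equation*}
For every column $a$ and every $j\in F$,
\begin{equation*}
 \Pr[\mathcal{E}\text{ and }a_j=a\mid W(F)=W^*]\leq n^{-1/4},
\end{equation*}
because this event is empty if $\Pr[a_j=a\mid W(F)=W^*]>n^{-1/4}$.
Consequently, for any set $X$ of fewer than $n^{1/8}/(6s)$ columns, some value of $a_F$ avoids $X$ and has $W(F)=W^*$.
Choosing such values greedily yields at least $n^{1/8}/(36s^2)$ pairwise disjoint sets of columns, each leaving exactly $W^*$ uncovered.
This number is at least $n^{1/16}$ for large $C_0$.
\end{IEEEproof}

We apply the theorem to the rows that contain a few fixed $r$-sets.
Restricting to such rows is the standard first step in bounds for disjunct matrices~\cite{SW04}.

\begin{cor}
 \label{cor:equal}
 For fixed $r,\ell\geq1$, there are positive constants $c$ and $C$ with the following property.
 Let $T$ be a $t\times n$ binary matrix, and suppose that $h\geq C$, $n\geq h^{Ch}$, and $t\leq ch^{r+1}\log n$.
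 Then there are pairwise disjoint sets $P,B_1,\dots,B_{r+1}$ with $|P|=h$ and $|B_j|=r$ such that every row containing some $B_j$ contains either no element or more than $\ell$ elements of $P$.
\end{cor}

\begin{IEEEproof}
Put $s=\lfloor h/(6(\ell+1))\rfloor$, and choose disjoint $r$-sets $B_1,\dots,B_{r+1}$ uniformly at random.
A row with $pn$ ones contains a given $B_j$ with probability at most $p^r$.
It is left uncovered by $s$ independent uniform columns with probability $(1-p)^s$, and $p^r(1-p)^s\leq(r/s)^r$.
Hence, for some choice of the $B_j$, the expected number of uncovered rows that contain some $B_j$ is at most
\begin{equation*}
 (r+1)\,t\,(r/s)^r\leq\tfrac{1}{32}s\log n,
\end{equation*}
provided that $c$ is small.

Apply Theorem~\ref{thm:equal} to the submatrix formed by the rows containing some $B_j$.
Among the resulting sets, discard the at most $r(r+1)$ that meet some $B_j$.
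The union of $\ell+1$ of the remaining sets has at most $h$ elements.
Enlarge it to an $h$-set $P$ using elements of the other remaining sets, of which there are enough.
A row of the submatrix that meets $P$ is covered by all these sets, and so contains at least $\ell+1$ elements of $P$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rate}]
The lower bound is Lemma~\ref{lem:random} with $s=h$ and $\lambda=1$.
For the upper bound, suppose that Corollary~\ref{cor:equal} applies to $T$.
No row containing $B_1$ has exactly $\ell$ elements of $P$, so $Z_T^\ell(A,P,B_1)\leq Y_T^\ell(P,B_1)$ for every admissible $A$.
Then $T$ is not inclusively disjunct of level $\ell$.
It follows that
\begin{equation*}
 \log N_\ell(t,d,h,r;x]\leq\max\left\{Ch\log h,\frac{t}{ch^{r+1}}\right\},
\end{equation*}
which gives the bound as $t\to\infty$.
\end{IEEEproof}

\section{Optimal numbers of tests}
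\label{sec:tests}
Corollary~\ref{cor:equal} holds for arbitrary matrices.
It therefore limits every design and every decoder, and gives our main result.

\begin{thm}
 \label{thm:main}
 Fix $u>\ell\geq1$ and let $r=u-\ell$.
 There is a constant $C$ such that the following hold for all $d\geq C$ and $e\geq0$, with implied constants depending only on $\ell$ and $u$.
 \begin{enumerate}
  \item If $n\geq d^{Cd}$, then
  \begin{equation*}
   \tau(n,d,e)=\Theta\big(d^r(d\log n+e)\big).
  \end{equation*}
  The lower bound holds even if there are known to be exactly $d$ defectives.
  \item If $n\geq d^3$, then
  \begin{equation*}
   \tau_{\inh}(n,d,e)=\Theta\big(d^r(d\log n+e)\big).
  \end{equation*}
 \end{enumerate}
\end{thm}

The first part removes the factor $\log d$ from both sides of \eqref{eq:knownT}.
The second part is false for $\ell=0$ and $u=1$.
Indeed, the Kautz--Singleton construction~\cite{KS64} from a Reed--Solomon code of dimension $3$ and length $q>4d$ has $q^2$ rows and $q^3$ columns of weight $q$, any two of which share at most two rows.
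It is $(d,d,1;1]$-inclusively disjunct of level $0$, and so handles $d^3$ items with $O(d^2)$ tests.

We need a criterion for failure.
Given pairwise disjoint sets $P,I,B_1,\dots,B_{r+1}$ with $|B_j|=r$, call a row \emph{pivotal} if it contains some $B_j$, exactly $\ell$ elements of $P$, and no element of $I$.

\begin{lem}
 \label{lem:pivotal}
 If at most $e$ rows are pivotal, then no decoder succeeds on all the instances with defectives $P\cup B_j$ and inhibitors $I$, where $j\in[r+1]$.
\end{lem}

\begin{IEEEproof}
Declare a row positive exactly when it contains more than $\ell$ elements of $P$ and no element of $I$.
Every positive outcome is permitted in each instance.
A negative outcome is forbidden in the $j$th instance only if the row avoids $I$ and contains at least $\ell+r$ elements of $P\cup B_j$, at most $\ell$ of which lie in $P$.
Such a row is pivotal.
Hence, these outcomes can occur in all $r+1$ instances.
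An output $Q$ that is correct for all of them meets every $B_j$, since otherwise it misses $r$ defectives.
But then $Q$ contains at least $r$ nondefectives of the first instance.
\end{IEEEproof}

We also use the sunflower lemma~\cite{ER60}.
It states that any family of more than $k!(q-1)^k$ sets of size $k$ contains $q$ sets whose pairwise intersections are all equal.
The \emph{petals} are obtained by deleting this common intersection from the $q$ sets.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorem~\ref{thm:scheme}.
Consider a successful design with $t$ rows.
It suffices to prove $t=\Omega(ed^r)$ and $t=\Omega(d^{r+1}\log n)$ separately.

Let $I=\emptyset$, and choose disjoint $P,B_1,\dots,B_{r+1}$ uniformly at random with $|P|=d-r$.
Given the set $P\cup B_j$, its subset $B_j$ is uniform.
A row therefore contains $B_j$ and exactly $\ell$ elements of $P$ with probability at most $\binom ur/\binom dr$.
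Lemma~\ref{lem:pivotal} gives $(r+1)t\binom ur/\binom dr>e$.
Thus, $t=\Omega(ed^r)$ in both parts.

For the first part, suppose that $t\leq c(d-r)^{r+1}\log n$, with $c$ as in Corollary~\ref{cor:equal}.
The corollary with $h=d-r$ gives sets for which no row is pivotal, with $I=\emptyset$.
This contradicts Lemma~\ref{lem:pivotal}.
All instances used so far have exactly $d$ defectives, so the first part is proved.

For the second part, choose disjoint $I,B_1,\dots,B_{r+1}$ uniformly at random with $|I|=\lfloor d/4\rfloor$.
Let $W$ be the set of rows that avoid $I$ and contain some $B_j$.
A row meets $I\cup B_j$ in exactly $B_j$ with probability at most $1/\binom{|I|+r}{r}$, so we may fix a choice with $|W|=O(t/d^r)$.

Put $q=\ell+1$ and $k=\lfloor d/(4q)\rfloor$, and suppose that $q^{|W|}<n^{k/3}$.
Take any set of at least $n/2$ unused items.
Classify its $k$-subsets by the sizes modulo $q$ of their intersections with the rows in $W$.
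Since $2k^2q\leq d^2\leq n^{2/3}$, some class has more than
\begin{equation*}
 (n/(2k))^k\,n^{-k/3}\geq(kq)^k
\end{equation*}
members, and so contains a sunflower with $q$ petals.
Each row in $W$ meets these petals in numbers that are congruent modulo $q$.
Their union is therefore a nonempty set of at most $d/4$ items that meets every row in $W$ in a multiple of $q$ elements.

Repeating this with unused items, we obtain a set $P$ with the same divisibility property and $d/4\leq|P|\leq d/2$.
The resulting instances are admissible.
As $1\leq\ell<q$, no row is pivotal, contrary to Lemma~\ref{lem:pivotal}.
Hence, $|W|=\Omega(d\log n)$, and $t=\Omega(d^{r+1}\log n)$.
\end{IEEEproof}

Thresholds also arise on the side of the inhibitors.
In the \emph{$k$-inhibitor model}~\cite{DV03,CCF10}, it takes $k$ inhibitors to spoil a pool.
We consider the following version with complexes.
There are between $1$ and $h$ defective complexes, each an $r$-set of items, and between $k$ and $h$ inhibitors, which are single items lying in no defective complex.
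A pool is positive if and only if it contains a defective complex and fewer than $k$ inhibitors.

\begin{thm}
 \label{thm:classification}
 For fixed $r\geq1$ and $k\geq2$, there is a constant $C$ such that the following holds for $h\geq C$ and $n\geq h^{Ch}$.
 In this model without errors, the least number of nonadaptive tests that identify all defective complexes and all inhibitors is $\Theta(h^{r+2}\log n)$.
\end{thm}

\begin{IEEEproof}
Suppose that there are at most $c'h^{r+2}\log n$ tests for a small constant $c'$.
Apply Corollary~\ref{cor:equal} with sets $B_j$ of size $r+1$, level $k-1$, and $|P|=h-1$.
Write $B_1=B\cup\{b\}$, and let $B$ be the only defective complex.
The inhibitor sets $P$ and $P\cup\{b\}$ give different outcomes only on rows that contain $B_1$ and exactly $k-1$ elements of $P$.
There is no such row, which proves the lower bound.

For the upper bound, first use an $(h,h,r;1]$-inclusively disjunct matrix of level $0$ with $O(h^{r+1}\log n)$ rows.
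A defective complex lies in at most $y$ negative rows.
Any other $r$-set lies in at least $z$, as is seen by choosing from each defective complex one item outside that set.
This identifies the defective complexes, as in~\cite{CCF10}.

Add the matrices from Lemma~\ref{lem:random} for sets of size $r+1$, level $k-1$, $\lambda=3$, and $x=1$, at all scales $s=(k-1)2^j\leq h-1$.
They have $O(h^{r+2}\log n)$ rows in total.
In decoding, keep only their rows that contain one known defective complex, and delete the columns of that complex.
The resulting matrices satisfy the conclusion of Lemma~\ref{lem:random} for sets $B$ of size $1$.
Their rows are negative exactly when they contain at least $k$ inhibitors.
After the outcomes are complemented, the decoder in Fig.~\ref{alg:decoder} returns the inhibitors.
\end{IEEEproof}

\section{Concluding remarks}
\label{sec:remarks}
For fixed thresholds $u>\ell\geq1$, we determined the asymptotic rate of nonadaptive threshold group testing up to a constant factor.
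Random designs attain it, counting suffices to decode them, and inhibitors that do not outnumber the defectives affect only the constant.

Several questions remain.
Without inhibitors, our converse needs $n\geq d^{Cd}$ because of the union bound in Step 1 of the proof of Theorem~\ref{thm:equal}.
We do not know whether that theorem holds when $n$ is polynomial in $s$.
Our constants depend on the thresholds, and the designs are not explicit.
Finally, at level $0$, a row that contains $B$ and no other defective is informative, so equal unions give no contradiction.
Closing the gap in \eqref{eq:known0} will require a different idea.

\end{document}
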